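# First Order Accuracy of Two-Point Neural Fluxes for Scalar Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite volume schemes whose numerical flux is a ReLU network of two neighboring cell values. Existing guarantees show that such a network can match the Lax–Friedrichs scheme, whose $L^1$ error on data of bounded variation is of order $\Delta x^{1/2}$. We prove that the same architecture attains expected error $O(\Delta x)$. This holds for every convex or concave Lipschitz flux, for every distribution of initial data with uniformly bounded variation, and under the full CFL condition. The rate is optimal. The depth of the network is polylogarithmic in $1/\Delta x$. Its width is $\Delta x^{-o(1)}$ for smooth fluxes and polylogarithmic for piecewise analytic ones. The unsupervised loss of the architecture is $O(\Delta x^2)$, and empirical minimizers attain both rates with polynomially many samples.

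## 1. Introduction and Related Work

Solutions of scalar conservation laws develop shocks, which limit the accuracy that can be proved for numerical methods. For data of bounded variation, classical monotone schemes converge in $L^1$ at rate $\Delta x^{1/2}$ [12]. This rate is sharp for linear fluxes [17] and for nonlinear ones [15].

Baba et al. [1] replace the numerical flux by a neural network. Their main theorems [1, §4.3–4.4] concern the two-point architecture $\mathrm{NFVM}_2^1$. They state that depth and width $O(\log(1/\epsilon)+T/\Delta t)$ suffice for
$$\min_\theta \mathcal L(F_\theta)\le \epsilon+\mathcal L(F_{\rm LxF})\le\epsilon+O(\Delta x^{1/2}), \tag{1.1}$$
where $\mathcal L$ is a supervised or an unsupervised loss. El Kabid, Bayen and Piccoli [9] prove the corresponding comparison for an entropy loss, with depth $O(\log(1/\epsilon)+\log(1/\Delta x))$. Earlier, De Ryck and Mishra [7] obtained approximation bounds for the solution operator. All three arguments emulate the Lax–Friedrichs scheme and inherit its accuracy. In the experiments of [1], however, learned two-point fluxes are more accurate than the classical ones.

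We show that the best achievable rate for $\mathrm{NFVM}_2^1$ is $\Delta x$. The proof has two parts. First, we construct a first order accurate scheme that needs only a clock and a small memory in each cell. Second, we show that a time-independent two-point flux can run such a scheme by keeping the clock and the memory in the low-order digits of the cell values.

The first part combines shortest paths on a lattice, as used by Daganzo [6], with van der Corput sampling, as used in Glimm's method [5]. Moving each level set at its own speed goes back to Brenier [3]. Lattice paths that follow straight lines up to a logarithmic error appear in digital geometry [4]. The second part uses bit extraction [2] and the idea of storing a computation in the digits of a real number [16]. Its closest relative is Moreira's theorem that number-conserving cellular automata can simulate arbitrary ones [14]. There the initial configuration is encoded beforehand. Here the initial digits are arbitrary, and the scheme must create its own storage.

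### 1.1. Contributions

1. We replace the Lax–Friedrichs benchmark in (1.1) by $O(\Delta x^2)$ for the unsupervised loss (Theorem 4.8) and by $O(\Delta x)$ for the supervised loss (Theorem 4.9). The latter rate is optimal (Theorem 4.10).
2. The networks remain small. For the smooth fluxes of [1], the work per unit length that guarantees $L^1$ accuracy $\epsilon$ is $\epsilon^{-2-o(1)}$. Emulating Lax–Friedrichs takes order $\epsilon^{-4}$ flux evaluations.
3. Polynomially many samples suffice, for arbitrary distributions (Theorem 4.11). The sample bound in [1] is exponential in $T/\Delta t$, and the one in [9] requires finite support.

These are existence results in exact arithmetic. As with the minimizers in [1], the parameters may depend on the distribution of the data. We make no claim about what gradient descent finds.

Sections 2 and 3 fix the notation, Section 4 contains the results, and Appendix A proves two technical lemmas.

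## 2. Background

### 2.1. PDEs and Conservation Laws

We consider
$$\partial_tu+\partial_xf(u)=0\quad\text{on }(0,T)\times\mathbb R,\qquad u(0,\cdot)=u_0,$$
with values in $[0,1]$, and write $\mathcal S^f_tu_0$ for the entropy solution. We use two classical facts.

**Stability** [13, 10]. Let $f,g$ be Lipschitz and let $u_0,v_0$ have finite total variation. Then $TV(\mathcal S_t^fu_0)\le TV(u_0)$ and
$$\|\mathcal S^f_tu_0-\mathcal S^g_tv_0\|_{L^1}\le\|u_0-v_0\|_{L^1}+t\,\|f'-g'\|_\infty TV(u_0). \tag{2.1}$$
Taking $g=0$ gives Lipschitz continuity in time.

**Lax–Hopf formula** (see [10, 11]). Let $g:\mathbb R\to\mathbb R$ be convex and Lipschitz, let $g^*(z)=\sup_u(zu-g(u))$, and let $U$ be a primitive of $u_0$. Then
$$\mathcal S^g_1u_0=\partial_x\min_y\{U(y)+g^*(x-y)\}. \tag{2.2}$$

### 2.2. Finite Volume Methods

Cells have length $h=\Delta x$ and centers $jh$. Interface $i$ separates cells $i$ and $i+1$. We set $\Delta t=\alpha h$, $t^n=n\Delta t$, and
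$$N=\lceil T/\Delta t\rceil,\qquad \ell=\lceil\log_2N\rceil .$$
The cell averaging operator $\mathcal A$ increases neither the $L^1$ norm nor the total variation, and $\|\mathcal Av-v\|_{L^1}\le h\,TV(v)$. We identify grid values with functions that are constant on space-time cells.

## 3. Neural Finite Volume Method (NFVM)

### 3.1. NN-Flux

We use the model of [1]. The flux $F_\theta:[0,1]^2\to\mathbb R$ is a fully connected ReLU network whose output is clipped to $[-D,D]$. We fix $D\ge6/\alpha$. The numerical solution $H(F)(u_0)$ is defined by $u^0=\mathcal Au_0$ and
$$u_j^{n+1}=\operatorname{clip}_{[0,1]}\Big(u_j^n+\alpha\big[F(u^n_{j-1},u^n_j)-F(u^n_j,u^n_{j+1})\big]\Big). \tag{3.1}$$

### 3.2. Supervised and Unsupervised Losses

Let $U_0$ be the set of $u_0:\mathbb R\to[0,1]$ with $TV(u_0)\le I$, and let $H^*(u_0)$ be the entropy solution. Fix a compact set $\mathcal X\subset\mathbb R$. Let $\Phi_R$ be the set of $\varphi\in C^1_c([0,T)\times\mathbb R)$ with $\|\varphi\|_{W^{1,1}}+\|\varphi\|_{W^{1,\infty}}+\|\varphi(0,\cdot)\|_{L^1}\le R$. With $u_h=H(F)(u_0)$, the losses are
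$$\mathcal L_{\sup}(F)=\mathbb E_{u_0}\|u_h-H^*(u_0)\|_{L^1([0,T)\times\mathcal X)},$$
$$\mathcal L^R_{\rm unsup}(F)=\mathbb E_{u_0,\varphi}\Big(\int_0^T\!\!\int_{\mathbb R}\big(u_h\partial_t\varphi+f(u_h)\partial_x\varphi\big)+\int_{\mathbb R}u_0\,\varphi(0,\cdot)\Big)^2 .$$
The expectations refer to arbitrary probability distributions on $U_0$ and $\Phi_R$.

## 4. Theoretical results

### 4.1. Setting

We assume that $f$ is Lipschitz on $[0,1]$ and convex or concave, that $\alpha\|f'\|_\infty\le1$, and that $N\ge4$. The reflection $x\mapsto-x$ replaces $f$ by $-f$ and $F(u,v)$ by $-F(v,u)$, so we take $f$ convex. Constants $C$ depend only on $\alpha,T,I$ and $\mathcal X$.

Let $P$ be the least number of pieces of a piecewise polynomial $\pi$ of degree at most $\ell$ with $\|\pi-\alpha f'\|_{L^\infty(0,1)}\le1/N$. Approximation by step functions and by Taylor polynomials gives the following bounds, with constants depending on $f$.

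| Convex flux $f$ | $P$ |
|---|---|
| Lipschitz | at most $N+1$ |
| $W^{k+1,\infty}$ | $O(N^{1/k})$ |
| $W^{k,\infty}$ for all $k$, as in [1] | $N^{o(1)}$ |
| analytic on each of finitely many closed intervals covering $[0,1]$ | $O(1)$ |

The last row includes the Burgers, Greenshields, triangular and trapezoidal fluxes.

### 4.2. A first order reference scheme

The van der Corput sequence is defined by $\xi_0=0$, $\xi_{2k}=\xi_k/2$ and $\xi_{2k+1}=(1+\xi_k)/2$. For $s\in[0,1]$ put
$$E_m(s)=\#\{k<m:\xi_k<s\}-ms.$$
The following estimate is classical. We will need its sign as well as its size.

**Lemma 4.1.** *For $m\ge1$, we have $0\le E_m(s)\le1+\frac12\lceil\log_2m\rceil$.*

*Proof.* The case $m=1$ is immediate. Let $r=m\bmod2$. Separating even and odd indices gives
$$E_m(s)=\begin{cases}E_{\lceil m/2\rceil}(2s)+rs,&s\le1/2,\\ E_{\lfloor m/2\rfloor}(2s-1)+r(1-s),&s>1/2.\end{cases}$$
The added term lies in $[0,1/2]$, and the claim follows by induction. ∎

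Let $\nu:[0,1]\to[-1,1]$ be nondecreasing. With $|\cdot|$ denoting Lebesgue measure, set
$$a(\xi)=|\{\nu\le\xi\}|,\qquad b(\xi)=|\{\nu<-\xi\}|,\qquad a_k=a(\xi_k),\qquad b_k=b(\xi_k).$$
Then $b_k\le a_l$ for all $k,l$. Consider the time-dependent scheme
$$w_j^{k+1}=w_j^k+g_k(w^k_{j-1},w^k_j)-g_k(w^k_j,w^k_{j+1}),\qquad g_k(u,v)=\max\{u-a_k,\;b_k-v,\;0\}. \tag{4.1}$$
Its accumulated flux is
$$G_m(u)=\sum_{k<m}g_k(u,u)=\sum_{k<m}\big[(u-a_k)^++(b_k-u)^+\big].$$
Almost everywhere on $[0,1]$,
$$G_m'=\operatorname{sgn}(\nu)\,\#\{k<m:\xi_k<|\nu|\}. \tag{4.2}$$

**Lemma 4.2.** *On cells of unit length, $w^m$ is the sequence of cell averages of $\mathcal S_1^{G_m}w^0$.*

*Proof.* Place the interfaces at the integers and let $U^0$ be a primitive of $w^0$. Define $U^{k+1}(j)=U^k(j)-g_k(w_j^k,w^k_{j+1})$. Then $w_j^k=U^k(j)-U^k(j-1)$ and
$$U^{k+1}(j)=\min\{U^k(j-1)+a_k,\;U^k(j+1)-b_k,\;U^k(j)\}. \tag{4.3}$$
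Hence $U^m(j)=\min_z\{U^0(j-z)+\mathcal C(z)\}$, where $\mathcal C(z)$ is the least cost of an $m$-step lattice path with displacement $z$. At step $k$, moving right costs $a_k$, moving left costs $-b_k$, and resting is free.

Two opposite moves cost $a_k-b_l\ge0$ and can be replaced by rests. So for $z\ge0$, $\mathcal C(z)$ is the sum of the $z$ smallest $a_k$. For $z<0$, it is minus the sum of the $|z|$ largest $b_k$. These numbers are exactly $G_m^*(z)$.

Since $G_m$ has integer slopes, $G_m^*$ is affine between consecutive integers of $[-m,m]$ and infinite outside this interval. The function $U^0$ is also affine between integers. For $x=j$, the minimum in (2.2) is therefore attained at an integer and equals $U^m(j)$. ∎

**Remark 4.3.** Take $\nu=\alpha f'$. By Lemmas 4.1 and 4.2 and (2.1), scheme (4.1) has $L^1$ error at most $(3+\frac12\lceil\log_2n\rceil)\,h\,TV(u_0)$ at time $t^n$. The lower bounds of [15, 17] do not apply, because (4.1) is consistent with $f$ only on average in time.

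We now remove the logarithm by subdividing the cells. We also make the flux of a constant state independent of time, because (3.1) cannot keep a clock where the solution is constant.

From now on, $\nu(u)$ is $\operatorname{ess\,sup}_{v<u}\pi(v)$, truncated to $[-1,1]$. It is nondecreasing and has $O(P\ell)$ polynomial pieces. Since $f'$ is nondecreasing, $\|\nu-\alpha f'\|_\infty\le1/N$. Put
$$K=\ell+1,\qquad\gamma=4^{-\ell}G_{4^\ell},\qquad e_n=n\gamma-K^{-1}G_{(n-1)K}\quad(1\le n\le N).$$

The points $\xi_k$ with $k<4^\ell$ form the grid $4^{-\ell}\mathbb Z\cap[0,1)$. By (4.2), $|\gamma'|$ is therefore $|\nu|$ rounded up to a multiple of $4^{-\ell}$, and $\gamma'$ has the sign of $\nu$. Since $NK\le4^\ell$, for $n\le N$ we obtain
$$K^{-1}G_{nK}'=n\gamma'+\operatorname{sgn}(\nu)K^{-1}E_{nK}(|\gamma'|),\qquad0\le K^{-1}E_{nK}\le1. \tag{4.4}$$
Up to sign, $e_n'$ is thus a difference of two numbers in $[0,1]$, so $|e_n'|\le1$.

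Divide each cell $j$ into $K$ subcells with initial value $u_j^0$, and run (4.1) on the subcells. Let $\bar w_j^n$ be the mean over cell $j$ after $nK$ steps. The *reference solution* is $z^0=u^0$ and, for $n\ge1$,
$$z_j^n=\tfrac12\big[\bar w_{j-1}^{n-1}+e_n(\bar w_{j-1}^{n-1})\big]+\tfrac12\big[\bar w_{j+1}^{n-1}-e_n(\bar w_{j+1}^{n-1})\big]. \tag{4.5}$$

**Lemma 4.4.** *The reference solution takes values in $[0,1]$, and for $u_0\in U_0$,*
$$\sup_{t<T}\|z(t)-\mathcal S_t^fu_0\|_{L^1(\mathbb R)}\le9Ih.$$
*It has the conservative form $z_j^{n+1}=z_j^n+\psi_{j-1}^n-\psi_j^n$ with $|\psi_i^n|\le4$. For constant data $u^0\equiv c$, every $\psi_i^n$ equals $\gamma(c)$.*

*Proof.* Both brackets in (4.5) are nondecreasing functions of their arguments. Hence $z_j^n$ lies between $\bar w^{n-1}_{j-1}$ and $\bar w_{j+1}^{n-1}$, which gives the range.

By Lemma 4.2 and scaling, $\bar w^n=\mathcal A\,\mathcal S_h^{G_{nK}/K}\mathcal Au_0$, whereas $\mathcal S^f_{t^n}=\mathcal S_h^{n\alpha f}$. By (4.4),
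$$\|G_{nK}'/K-n\alpha f'\|_\infty\le1+n(4^{-\ell}+1/N)\le3.$$
So (2.1) gives $\|\bar w^n-\mathcal S^f_{t^n}u_0\|_{L^1}\le5Ih$. Next, $\|z^n-\bar w^{n-1}\|_{L^1}\le2h\,TV(\bar w^{n-1})\le2Ih$. Finally, the exact solution changes by at most $2Ih$ over two time steps. Adding these bounds proves the estimate.

Let $W_i^n$ be $K^{-1}$ times the sum of the first $nK$ subcell fluxes through interface $i$. Set $V^0=0$ and
$$V_i^n=W_i^{n-1}+\Phi_n(\bar w_i^{n-1},\bar w_{i+1}^{n-1}),\qquad\Phi_n(u,v)=\tfrac12\big(e_n(u)+e_n(v)+u-v\big).$$
Then $z_j^n=u_j^0+V_{j-1}^n-V_j^n$, so we take $\psi^n=V^{n+1}-V^n$. For constant data, $V^n=n\gamma(c)$. The bound on $\psi$ follows from $0\le W^n-W^{n-1}\le1$, $|\Phi_n-e_n(0)|\le1$, $|e_{n+1}(0)-e_n(0)|\le1$ and $0\le e_1(0)\le1$. ∎

### 4.3. Simulation by a two-point flux

Let $Q=N^2-1$.

**Definition 4.5 (Finite-state scheme).** A finite-state scheme acts on inputs $c\in\{0,\dots,Q\}^{\mathbb Z}$ through two maps,
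$$(s_i^1,\psi_i^0)=\tau_0(c_i,c_{i+1}),\qquad(s_i^{n+1},\psi_i^n)=\tau(n,s_{i-1}^n,s_i^n,s_{i+1}^n)\quad(1\le n<N).$$
The states $s$ are $B$-bit words, and the fluxes $\psi$ are $B$-bit fixed-point numbers. Its solution is
$$v_j^n=c_j/Q+\sum_{k<n}(\psi_{j-1}^k-\psi_j^k).$$
We require two properties.

- **(A1)** If $c$ is constant, then $s_i^n=s_i^1$ and $|\psi_i^n-\psi_i^0|\le N^{-7}$.
- **(A2)** For every $c$, we have $|\psi_i^n|\le5$ and $-N^{-7}\le v_j^n\le1+N^{-7}$.

The next two lemmas are proved in Appendix A.

**Lemma 4.6.** *There is a finite-state scheme with $B=\ell^{O(1)}$ such that $|v_j^n-z_j^n|\le C/N$ whenever $\|c/Q-u^0\|_\infty\le2N^{-2}$. Its maps are computed by Boolean circuits of depth $\ell^{O(1)}$ and size $P\ell^{O(1)}$.*

**Lemma 4.7 (Simulation).** *Consider any finite-state scheme computed by circuits of depth $d$ and size $S$. There is a ReLU flux $F_\omega$, depending on a random key $\omega$, with*
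$$\text{depth }O(d)+(B\ell)^{O(1)},\qquad\text{width }O(S)+(B\ell)^{O(1)},\qquad\text{weights bounded by }C2^{(B\ell)^{O(1)}},$$
*and with the following property. For each $u^0\in[0,1]^{\mathbb Z}$ there is an input $c=c(u^0,\omega)$ with $\|c/Q-u^0\|_\infty\le2N^{-2}$, such that the solution of (3.1) satisfies*
$$\mathbb P_\omega\big(|u_j^n-v_j^n|>2/N\big)\le N^{-4}\qquad(j\in\mathbb Z,\ n\le N).$$

Applying Lemma 4.7 to the scheme of Lemma 4.6 gives, for every $u_0$, $j$ and $n\le N$,
$$\mathbb P_\omega\big(|u_j^n-z_j^n|>Ch\big)\le N^{-4},\qquad\mathbb E_\omega|u_j^n-z_j^n|^2\le Ch^2. \tag{4.6}$$
The second bound uses $|u_j^n-z_j^n|\le1$.

Let $\Theta_N$ be the parameter set of a fully connected architecture that contains all these networks $F_\omega$, with
$$\text{depth }\ell^{O(1)},\qquad\text{width }P\ell^{O(1)},\qquad\text{entries bounded by }C2^{\ell^{O(1)}}.$$
The exponents are absolute. The architecture does not depend on $I$, $R$, $\mathcal X$ or the distributions.

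### 4.4. Unsupervised Learning

**Theorem 4.8.** *For every $R>0$ and all distributions on $U_0$ and $\Phi_R$,*
$$\min_{\theta\in\Theta_N}\mathcal L^R_{\rm unsup}(F_\theta)\le CR^2\Delta x^2.$$

*Proof.* Fix $u_0$ and $\varphi$, and write $u=H^*(u_0)$ and $u_h=H(F_\omega)(u_0)$. The residual of $u$ vanishes. The absolute value of the residual of $u_h$ is therefore at most
$$C\iint|z-u|\,|\nabla\varphi|+C\iint|u_h-z|\,|\nabla\varphi|.$$
The first term is at most $CRh$, by Lemma 4.4 and the $W^{1,\infty}$ bound on $\varphi$. The second has $L^2(d\omega)$ norm at most $CRh$, by Minkowski's inequality, (4.6) and the $W^{1,1}$ bound. Fubini's theorem gives $\mathbb E_\omega\mathcal L^R_{\rm unsup}(F_\omega)\le CR^2h^2$, and some key attains this bound. ∎

The same proof applies to the one-sided entropy loss of [9], because the Kružkov pairs are Lipschitz and the entropy residuals of $u$ are nonnegative.

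### 4.5. Supervised Learning

**Theorem 4.9.** *For every distribution on $U_0$,*
$$\min_{\theta\in\Theta_N}\mathcal L_{\sup}(F_\theta)\le C\Delta x.$$
*Moreover, for each $u_0\in U_0$, with probability at least $1-CN^{-2}$ over the key,*
$$\sup_{t<T}\|H(F_\omega)(u_0)(t)-\mathcal S^f_tu_0\|_{L^1(\mathcal X)}\le C\Delta x.$$

*Proof.* Lemma 4.4, (4.6) and Fubini's theorem give
$$\mathbb E_\omega\mathcal L_{\sup}(F_\omega)\le9TIh+CT|\mathcal X|h,$$
which proves the first claim. For the second, take a union bound in (4.6) over the $O(N^2)$ space-time cells that meet $[0,T)\times\mathcal X$, and use Lemma 4.4. ∎

**Theorem 4.10.** *Suppose that $I>0$ and that $\mathcal X$ has nonempty interior. There are a distribution on $U_0$ and a constant $c_0>0$ such that, on all sufficiently fine meshes, every numerical flux $F$ satisfies $\mathcal L_{\sup}(F)\ge c_0\Delta x$.*

*Proof.* Let $u_0=a\mathbf 1_{[y-1,y]}$, where $a=\min(1,I/3)$ and $y$ is uniform on a nondegenerate compact interval in the interior of $\mathcal X$. The right edge is a shock of speed $s=(f(a)-f(0))/a$. Up to a fixed time $t_0>0$, it stays at a positive distance from the other wave and from $\partial\mathcal X$.

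Suppose that the shock divides its cell in proportions $\rho$ and $1-\rho$. Then every constant has $L^1$ error at least $ah\min(\rho,1-\rho)$ on that cell. For small $h$ and each $t\le t_0$, the mean of $\min(\rho,1-\rho)$ over $y$ is at least $1/8$. Thus $\mathcal L_{\sup}(F)\ge at_0h/8$. ∎

The upper bounds persist when training uses finitely many initial conditions.

**Theorem 4.11.** *Let $\delta\in(0,1)$. There is $n_*\le C(P^2N\ell^{O(1)}+\log(1/\delta))$ with the following property. Let $\hat\theta$ minimize the empirical loss over $\Theta_N$ on $n_s$ independent initial conditions. Then, with probability at least $1-\delta$:*

- *in the supervised case, $n_s\ge Nn_*$ implies $\mathcal L_{\sup}(F_{\hat\theta})\le C\Delta x$;*
- *in the unsupervised case, $n_s\ge N^2n_*$ implies $\mathcal L^R_{\rm unsup}(F_{\hat\theta})\le CR^2\Delta x^2$.*

*Proof.* The architecture has $P^2\ell^{O(1)}$ parameters. The map $F_\theta(u,v)$ is Lipschitz in $(\theta,u,v)$ with constant $2^{C\ell^{O(1)}}$. Iterating (3.1), as in [1, §4.2], gives
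$$\|H(F_\theta)(u_0)-H(F_{\theta'})(u_0)\|_\infty\le2^{CN\ell^{O(1)}}\|\theta-\theta'\|_\infty .$$
Hence there is a net $\mathcal N\subset\Theta_N$ with $\log|\mathcal N|\le CP^2N\ell^{O(1)}$ that approximates every $H(F_\theta)$ within $h^2$, uniformly in $u_0$.

Divide the loss of a single sample by $C$ or $CR^2$, so that it is a random variable $X\in[0,1]$. Write $\mathcal L$ and $\hat{\mathcal L}$ for its mean and its empirical mean. Passing to the net changes $X$ by at most $Ch^2$.

Put $n_*=\log(2|\mathcal N|/\delta)$. Convexity gives $\mathbb Ee^{-X}\le e^{-\mathcal L/2}$ and $\mathbb Ee^X\le e^{2\mathcal L}$. By Markov's inequality, with probability at least $1-\delta$, we have $\mathcal L\le2\hat{\mathcal L}+2n_*/n_s$ on all of $\mathcal N$, and $\hat{\mathcal L}\le2\mathcal L+n_*/n_s$ at a fixed minimizer $\theta^*$ of $\mathcal L$. On this event,
$$\mathcal L(\hat\theta)\le4\mathcal L(\theta^*)+4n_*/n_s+Ch^2.$$
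Theorems 4.8 and 4.9 complete the proof. ∎

## 5. Conclusion

For convex or concave fluxes, the best supervised loss of the two-point architecture has order exactly $\Delta x$ in the worst case over data distributions, and small networks attain it.

The construction uses a polylogarithmic number of digits of each cell value, so it gives no guarantee at a fixed machine precision. We have also not shown that one time-independent two-point flux is first order accurate for all data in $U_0$ simultaneously. If the flux may depend on time, Remark 4.3 gives such a uniform guarantee up to a logarithm.

## References

[1] Z. Baba, A. M. Bayen, A. Canesse, M. L. Delle Monache, M. Drieux, Z. Fu, N. Lichtlé, Z. Liu, H. Nick Zinat Matin, B. Piccoli, *Supervised and unsupervised neural network solver for first order hyperbolic nonlinear PDEs*, arXiv:2601.06388.

[2] P. Bartlett, V. Maiorov, R. Meir, *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Comput. 10 (1998).

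[3] Y. Brenier, *Averaged multivalued solutions for scalar conservation laws*, SIAM J. Numer. Anal. 21 (1984).

[4] T. Christ, D. Pálvölgyi, M. Stojaković, *Consistent digital line segments*, Discrete Comput. Geom. 47 (2012).

[5] P. Colella, *Glimm's method for gas dynamics*, SIAM J. Sci. Statist. Comput. 3 (1982).

[6] C. F. Daganzo, *A variational formulation of kinematic waves: solution methods*, Transp. Res. B 39 (2005).

[7] T. De Ryck, S. Mishra, *Error analysis for deep neural network approximations of parametric hyperbolic conservation laws*, arXiv:2207.07362.

[8] P. Duren, *Univalent Functions*, Springer, 1983.

[9] A. El Kabid, A. Bayen, B. Piccoli, *Kružkov-entropy training of unsupervised neural finite-volume solvers for scalar conservation laws*, arXiv:2612.13344.

[10] H. Holden, N. H. Risebro, *Front Tracking for Hyperbolic Conservation Laws*, 2nd ed., Springer, 2015.

[11] K. H. Karlsen, N. H. Risebro, *A note on front tracking and the equivalence between viscosity solutions of Hamilton–Jacobi equations and entropy solutions of scalar conservation laws*, Nonlinear Anal. 50 (2002); M. Bardi, L. C. Evans, *On Hopf's formulas for solutions of Hamilton–Jacobi equations*, Nonlinear Anal. 8 (1984).

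[12] N. N. Kuznetsov, *Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation*, USSR Comput. Math. Math. Phys. 16 (1976).

[13] B. J. Lucier, *A moving mesh numerical method for hyperbolic conservation laws*, Math. Comp. 46 (1986).

[14] A. Moreira, *Universality and decidability of number-conserving cellular automata*, Theoret. Comput. Sci. 292 (2003).

[15] F. Şabac, *The optimal convergence rate of monotone finite difference methods for hyperbolic conservation laws*, SIAM J. Numer. Anal. 34 (1997).

[16] H. Siegelmann, E. Sontag, *On the computational power of neural nets*, J. Comput. System Sci. 50 (1995).

[17] T. Tang, Z.-H. Teng, *The sharpness of Kuznetsov's $O(\sqrt{\Delta x})$ $L^1$-error estimate for monotone difference schemes*, Math. Comp. 64 (1995).

## Appendix A. Proofs of Section 4

We use throughout that a polynomial-time algorithm on bit strings is computed by Boolean circuits of polynomial size.

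### A.1. Proof of Lemma 4.6

Fix a tolerance $\eta=N^{-k_0}$, where $k_0$ is a sufficiently large absolute constant.

**Step 1: the thresholds.** Cut $[0,1]$ at the one-sided limits of $\nu$ at the ends of its pieces, and at the real parts of the complex critical values of its nonconstant pieces. This makes $O(P\ell^2)$ cuts. On each remaining open interval $\Omega$, the function $a$ is either constant or the inverse of one polynomial piece.

In the second case, let $\xi\in\Omega$ and $\rho=\operatorname{dist}(\xi,\partial\Omega)$. The disc of radius $\rho$ about $\xi$ contains no critical value, so $a$ extends to a univalent function on it. Koebe's growth theorem [8] states that
$$\frac{|\zeta|}{(1+|\zeta|)^2}\le\frac{|a(\xi+\rho\zeta)-a(\xi)|}{\rho|a'(\xi)|}\le\frac{|\zeta|}{(1-|\zeta|)^2}\qquad(|\zeta|<1).$$
Since $|a(\xi+\rho/2)-a(\xi)|\le1$, it follows that $|a-a(\xi)|\le9$ on the disc of radius $\rho/2$. By Cauchy's estimates, the Taylor polynomial of degree $q$ has error at most $9\cdot2^{-q}$ on $[\xi-\rho/4,\xi+\rho/4]$.

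A family of $O(\ell)$ such intervals covers all but $O(1)$ points of $4^{-\ell}\mathbb Z\cap\overline\Omega$. We treat the remaining points individually. On this grid, $a$ is therefore within $\eta$ of a piecewise polynomial $\hat a$ with $O(P\ell^3)$ pieces, degree $O(\ell)$, and coefficients of $O(\ell^2)$ bits. The same holds for $b$.

**Step 2: the sums $G_m(u)$ for $m\le4^\ell$.** Since $a$ is monotone, bisection using $\hat a$ finds a cut $\xi_*$ with $a\le u+\eta$ at the grid points below it and $a\ge u-\eta$ at the others. Hence
$$\sum_{k<m}(u-a_k)^+=\sum_{k<m,\ \xi_k<\xi_*}(u-\hat a(\xi_k))+O(m\eta).$$
The set $\{\xi_k:k<m\}$ is a disjoint union of $O(\ell)$ arithmetic progressions, one for each nonzero binary digit of $m$. On each piece of $\hat a$, the sum over a progression is given in closed form by Faulhaber's formula. The terms $(b_k-u)^+$ are handled in the same way.

We process the pieces in parallel and add the results along a binary tree. Since $P\le N+1$, this computes $a_k$, $b_k$, $\gamma$ and $e_n$ to accuracy $N^{O(1)}\eta$, in depth $\ell^{O(1)}$ and size $P\ell^{O(1)}$.

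**Step 3: the states.** Round the computed thresholds to multiples of $1/(Q2^{k_0\ell})$, and run (4.1) from $c/Q$ with these thresholds. Let $s_i^n$ list the $2K$ subcell values in cells $i$ and $i+1$ after $(n-1)K$ steps.

Formula (4.3) holds for arbitrary thresholds. It shows that the values remain in $[0,1]$, that they remain multiples of $1/(Q2^{k_0\ell})$, and that constant states are unchanged. It also shows that the primitives differ from those with exact thresholds by $O(NK\eta)$.

Three consecutive states determine the next $K$ steps in cells $i$ and $i+1$. They therefore determine $s_i^{n+1}$, and they determine the flux $\psi_i^n$ of Lemma 4.4 to accuracy $N^{O(1)}\eta$. The exponent here does not depend on $k_0$. For large $k_0$, Lemma 4.4 gives (A1) and (A2), and $v$ is within $N^{-7}$ of the reference solution for the data $c/Q$.

Finally, changing the data by $2N^{-2}$ changes a suitably normalized subcell primitive by $O(K/N)$ on the domain of dependence of a cell. By (4.3) and (4.5), $\bar w$ and $z$ then change by $O(1/N)$. ∎

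### A.2. Proof of Lemma 4.7

The flux will average the low digits of neighboring cells, one digit at a time. After one step, the differences between neighboring cells lie in a very small set of residues. Each interface can then add a coded message to its flux, and the messages can be recovered from these differences. We first define the intended trajectory and then show that a two-point flux produces it.

**Step 1: states that determine their own order.** The *window* of interface $i$ at time $n\ge1$ consists of the cells $i+1-n,\dots,i+n$. The interface is *quiet* if $c$ is constant on its window.

Call a cell $l$ a *defect* if $c_{l-1}\ne c_{l+1}$. Let $\lambda_i^n$ be the least $k\in\{1,\dots,n-1\}$ such that $i+1-k$ is a defect. Let $\mu_i^n$ be the least $k$ in the same range such that $i+k$ is a defect. Each is $\infty$ if there is no such $k$. Define
$$x_i^n=\Big(n,\ c_i,\ c_{i+1},\ s_i^n,\ \sum_{l=i+1-n}^ic_l,\ \sum_{l=i+1}^{i+n}c_l,\ \lambda_i^n,\ \mu_i^n\Big).$$
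This is a nonzero word of $B+O(\ell)$ bits, and it depends only on $n$ and the content of the window.

The ordered triple $(x_{i-1}^n,x_i^n,x_{i+1}^n)$ determines $x_i^{n+1}$. For example, $\lambda_i^{n+1}$ is $1$ if $i$ is a defect and is $\lambda_{i-1}^n+1$ otherwise. An interface is quiet exactly when $c_i=c_{i+1}$ and $\lambda_i^n=\mu_i^n=\infty$. By (A1), a quiet state can be computed from $n$ and $c_i$ using $\tau_0$.

We claim that *$x_i^n$ and the unordered pair $\{x_{i-1}^n,x_{i+1}^n\}$ determine the ordered triple.*

- If $(c_{i-1},c_i)\ne(c_{i+1},c_{i+2})$, only the correct order makes these two pairs overlap properly with $(c_i,c_{i+1})$.
- Otherwise neither $i$ nor $i+1$ is a defect. Then $\lambda_{i-1}^n<\lambda^n_{i+1}$ unless both are infinite, and $\mu^n_{i+1}<\mu^n_{i-1}$ unless both are infinite. Either inequality gives the order.
- If all four are infinite, then $c$ is 2-periodic on $[i-n,i+n+1]$. In that case $x_{i-1}^n=x_{i+1}^n$, and the order is irrelevant.

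The same cases show that three equal consecutive states are quiet.

**Step 2: a margin from the clipping levels.** Set
$$\tilde\psi_i^n=\Big(1-\frac1N\Big)\psi_i^n+\frac1{NQ(2N+1)}\Big(\sum_{l=i-n}^ic_l-\sum_{l=i+1}^{i+n+1}c_l\Big).$$
Both sums are entries of $x_i^{n+1}$. By telescoping, these fluxes produce the solution
$$\tilde v_j^n=\Big(1-\frac1N\Big)v_j^n+\frac1{NQ}\Big[c_j+\frac1{2N+1}\sum_{|l-j|\le n}(c_l-c_j)\Big].$$
The bracket is a convex combination of the $c_l$ with $|l-j|\le n$, and all its weights are at least $1/(2N+1)$. Hence $|\tilde v-v|\le(1+N^{-7})/N$.

If $c$ is constant on $[j-n,j+n]$, then $\tilde v_j^n=c_j/Q$. Otherwise (A2) and $N\ge4$ give
$$\min(\tilde v_j^n,1-\tilde v_j^n)\ge\tfrac13N^{-4}-N^{-7}\ge5N^{-6}. \tag{A.1}$$

**Step 3: the messages.** Let $X^-,X,X^+$ be binary words that are not all equal. We claim that the matrix
$$\Delta_{kl}=X_k^-X_l^--2X_kX_l+X_k^+X_l^+$$
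determines $X$ and the unordered pair $\{X^-,X^+\}$ in polynomial time.

Indeed, $\Delta_{kk}=0$ exactly when the three $k$-th bits agree. If $\Delta_{kk}\neq0$, its sign gives $X_k$. If $\Delta_{kk}=0$, choose $l$ with $\Delta_{ll}\ne0$; then $X_k=\Delta_{kl}/\Delta_{ll}$. We now know the matrix $X^-\otimes X^-+X^+\otimes X^+$. If one of its diagonal entries is $1$, that row is one of the two words, and the diagonal gives the other. If there is no such entry, both words equal half the diagonal.

Let $X_i^n$ be the zero word if interface $i$ is quiet at time $n$, and $x_i^n$ otherwise. Let $Y_i$ be the binary word for $(c_i,c_{i+1})$. The message of the interface consists of bits $\epsilon_{i,t}^n$, $0\le t<m$, where $m=O((B+\ell)^2)$. They come in two groups:

- first the entries of $X_i^n\otimes X_i^n$, with weight $\varpi_t=1$;
- then the entries of $Y_i\otimes Y_i$, with weight $\varpi_t=n$.

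Choose a prime $p$ with $\max(N,68)<p\le2\max(N,68)$. Let $L$ be the least integer with $8N^2m(3/4)^L\le N^{-4}/2$. Put
$$Z=p^L,\qquad M=Z^m,\qquad J=N^6M,\qquad\Lambda=N^2J-1.$$
All these integers have $(B\ell)^{O(1)}$ bits.

The key is $\omega=(\beta,\kappa_0,\dots,\kappa_{m-1})$. Its entries are independent, $\beta$ is uniform on $[1/4,3/4]$, and each $\kappa_t$ is uniform on $\{0,\dots,Z-1\}$. Define $\sigma_i^0=0$ and
$$\sigma_i^n=\sum_{t<m}\varpi_t\,\epsilon_{i,t}^n\,\kappa_tZ^t\in[0,NM].$$
If interface $i$ is quiet at time $n$, then $\sigma_i^n=n\sigma_i^1$.

**Step 4: averaging the digits.** Define $c_j$ and $r_j^0\in\{0,\dots,J-1\}$ by
$$y_j^0=\lfloor\Lambda u_j^0+\beta\rfloor=Jc_j+r_j^0 .$$
Since $\Lambda=QJ+J-1$, we have $0\le c_j\le Q$ and $|c_j/Q-u_j^0|\le J/\Lambda\le2N^{-2}$.

Write $r[k]$ for the $k$-th base-$p$ digit of $r$, and let $\operatorname{trunc}$ round toward zero. Set
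$$A(r,r')=\sum_{k<mL}p^k\operatorname{trunc}\frac{r[k]-r'[k]}3,\qquad r_j^{n+1}=r_j^n+A(r_{j-1}^n,r_j^n)-A(r_j^n,r_{j+1}^n).$$
Each of the lowest $mL$ digits is replaced by an integer that is a convex combination of three digits. No carry occurs, so $\lfloor r_j^n/M\rfloor$ is constant in $n$ and $0\le r_j^n<J$.

Each new digit is within $4/3$ of the mean of the three old ones. Two neighboring means differ by at most $(p-1)/3$. Therefore
$$|r_i^n[k]-r_{i+1}^n[k]|\le(p+7)/3\qquad(n\ge1,\ k<mL). \tag{A.2}$$
Let $\mathcal D$ be the set of sums $\sum_{k<L}d_kp^k$ with integers $|d_k|\le(p+7)/3$. Different digit strings give different residues modulo $Z$. Since $p>68$, we have $|\mathcal D|\le(3/4)^LZ$.

**Step 5: the intended trajectory.** Let $\Psi_i^n=M\lfloor QJ\tilde\psi_i^n/M\rfloor$, except that we use $\tilde\psi_i^0$ in place of $\tilde\psi_i^n$ when $i$ is quiet at time $n+1$. By (A1), this replacement changes $\tilde\psi$ by at most $N^{-7}$. Define the integers
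$$\Gamma_i^n=\Psi_i^n+A(r_i^n,r_{i+1}^n)+\sigma_i^{n+1}-\sigma_i^n,\qquad y_j^{n+1}=y_j^n+\Gamma_{j-1}^n-\Gamma_j^n.$$
Then
$$y_j^n=Jc_j+\sum_{k<n}(\Psi_{j-1}^k-\Psi_j^k)+r_j^n+\sigma_{j-1}^n-\sigma_j^n. \tag{A.3}$$
Since $M\le N^{-7}QJ$, we obtain $|\Gamma_i^n|\le6\Lambda$ and
$$|y_j^n-QJ\tilde v_j^n-r_j^n|\le5N^{-6}QJ. \tag{A.4}$$

If $c$ is constant on $[j-n,j+n]$, the terms from the two interfaces in (A.3) cancel, and $y_j^n=Jc_j+r_j^n$. Otherwise (A.1) and (A.4) apply. In both cases,
$$0\le y_j^n\le\Lambda,\qquad|y_j^n/\Lambda-\tilde v_j^n|\le2N^{-2}+5N^{-6}. \tag{A.5}$$

**Step 6: computing $\Gamma_i^n$ from $(y_i^n,y_{i+1}^n)$.** For $n\ge1$, (A.2) and (A.3) give
$$y_i^n-y_{i+1}^n\equiv\sum_{t<m}(d_t+\varpi_t\delta_t\kappa_t)Z^t\pmod M, \tag{A.6}$$
where $\delta_t=\epsilon^n_{i-1,t}-2\epsilon^n_{i,t}+\epsilon^n_{i+1,t}$, and $d_t\in\mathcal D$ lists the digit differences in block $t$.

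Given two integers $(y,y')$, the decoder starts from $\Delta=y-y'$. At stage $t=0,1,\dots$, it looks for $(\delta,d)\in\{-2,\dots,2\}\times\mathcal D$ with
$$\Delta\equiv d+\varpi_t\delta\kappa_t\pmod Z.$$
This takes five balanced base-$p$ expansions. If there is exactly one solution, the decoder records it and replaces $\Delta$ by $(\Delta-d-\varpi_t\delta\kappa_t)/Z$. Otherwise it stops. The output is chosen by one of two rules.

*Default rule.* Suppose that the decoder stops within the first group, or finds only $\delta=0$ there. It then treats $(y,y')$ as initial values and returns the corresponding $\Gamma^0$, which depends only on these two values and the key.

*Decoding rule.* Otherwise it proceeds as follows.

1. By Step 3, the first group gives $X_i^n$ and $\{X_{i-1}^n,X_{i+1}^n\}$. One of these words is nonzero and contains $n$.
2. Knowing $n$, it decodes the second group. This gives $Y_i$ and $\{Y_{i-1},Y_{i+1}\}$, or shows that the three are equal. In the latter case their value is read from a nonzero $X$-word.
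3. Removing the $Y$-words that belong to nonzero $X$-words leaves those of the quiet interfaces. Their states are rebuilt using $\tau_0$.
4. Step 1 orders the triple. The triple gives $x_i^{n+1}$, $\Psi_i^n$, $\sigma_i^n$ and $\sigma_i^{n+1}$, and the $d_t$ give $A(r_i^n,r_{i+1}^n)$. The output is $\Gamma_i^n$.

If any of these operations is undefined, the output is zero.

We now bound the probability of a wrong output on the intended trajectory. Condition on $\beta$. Then $c$, all $r_j^n$ and all message bits are fixed, and the $\kappa_t$ are still independent and uniform.

*Case $n\ge1$.* Suppose that the earlier stages are correct. By (A.6), the true pair $(\delta_t,d_t)$ is a solution at stage $t$. A value $\delta\ne\delta_t$ gives another solution only if
$$d_t+\varpi_t(\delta_t-\delta)\kappa_t\in\mathcal D\pmod Z.$$
The factor $\varpi_t(\delta_t-\delta)$ is prime to $p$, so this event has probability at most $(3/4)^L$.

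Assume that none of these events occurs. If the three $X$-words are not all equal, the decoding rule returns $\Gamma_i^n$. If they are equal, all three interfaces are quiet by Step 1, so $c$ is constant on $[i-n,i+n+1]$. The inputs are then $Jc_i+r_i^n$ and $Jc_i+r_{i+1}^n$. Also $\Psi_i^n=\Psi_i^0$ and $\sigma_i^{n+1}-\sigma_i^n=\sigma_i^1$. So the default rule returns $\Gamma_i^n$.

*Case $n=0$.* Consider the run through the first group in which only $\delta=0$ is tried. Its successive values of $\Delta$ do not depend on $\kappa$. At each stage of this run, each $\delta\ne0$ gives a solution with probability at most $(3/4)^L$. If none does, the actual decoder follows this run and correctly applies the default rule.

In both cases the failure probability is at most $4m(3/4)^L$. A given value $u_j^n$ depends on at most $2N^2$ flux evaluations. By the choice of $L$, the decoder is correct on the intended inputs at all of them, except with probability at most $N^{-4}/2$.

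**Step 7: the ReLU network.** Let $\zeta=N^{-4}/(4(2N+1))$, and suppose that $x=\Lambda u+\beta$ has fractional part at most $1-\zeta$. The bits of $\lfloor x\rfloor$ are then extracted exactly, from the highest to the lowest, by
$$\mathrm{bit}_k=\zeta^{-1}\big[(x-2^k+\zeta)^+-(x-2^k)^+\big],\qquad x\leftarrow x-2^k\,\mathrm{bit}_k.$$
The decoder consists of $O(1)$ calls to $\tau_0$ and $\tau$, together with computations taking time $(B\ell)^{O(1)}$. Its gates are realized by $\mathrm{AND}(a,b)=(a+b-1)^+$ and $\mathrm{NOT}(a)=1-a$. The key enters through the biases, and the last layer outputs $\Gamma/(\alpha\Lambda)$. This defines $F_\omega$, with the stated depth, width and weights. Since $|\Gamma_i^n|\le6\Lambda$, output clipping is inactive on the intended trajectory.

The value $u_j^n$ depends on at most $2N+1$ initial cells. Except with probability at most $2\zeta(2N+1)=N^{-4}/2$, the fractional part of $\Lambda u_l^0+\beta$ is at most $1-\zeta$ in all of them. Assume that this event and the good event of Step 6 both occur. We show by induction on $k$ that, throughout the domain of dependence of $u_j^n$,
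$$\Lambda u_l^k+\beta\in[y_l^k,\ y_l^k+1-\zeta]. \tag{A.7}$$

Before clipping, the update (3.1) adds the integer $\Gamma_{l-1}^k-\Gamma_l^k$ to the left side, which preserves (A.7). If the updated value is negative, then (A.5) forces $y_l^{k+1}=0$. If it exceeds $1$, then (A.5) forces $y_l^{k+1}=\Lambda$. In either case clipping keeps the integer part and resets the fractional part to $\beta\le3/4$. This proves (A.7).

Consequently, with probability at least $1-N^{-4}$,
$$|u_j^n-v_j^n|\le\frac1\Lambda+\frac2{N^2}+\frac5{N^6}+\frac{1+N^{-7}}N\le\frac2N. \qquad∎$$
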